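# A Short Analysis of the Greedy Algorithm for Minimizing a Separable Convex Function over a Finite Jump System

Claude

*Autonomous unpublished manuscript*

**Abstract** Ando, Fujishige and Naitoh proved that their greedy algorithm minimizes a separable convex function over a finite jump system $(E,\mathcal F)$, from any feasible starting point, in at most

$$\sum_{e\in E}\Big\{\max_{x\in\mathcal F}x(e)-\min_{x\in\mathcal F}x(e)\Big\}$$

iterations. We give a short, self-contained proof of this theorem, valid for every way of breaking ties. The objective function is written as an integral of functions with slopes $0$ and $\pm1$. One exchange lemma for these functions then yields both the optimality of the output and the bound on the number of iterations.

## 1. Introduction

Jump systems, due to A. Bouchet and W. H. Cunningham [4], are sets of integral points with a two-step exchange property. They include delta-matroids and the sets of integral points of integral bisubmodular polyhedra. K. Ando, S. Fujishige and T. Naitoh [2], extending their work [1], showed that a greedy algorithm minimizes any separable convex function over a finite jump system $(E,\mathcal F)$. Their main theorem bounds the number of iterations by

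$$\sum_{e\in E}\{u(e)-l(e)\},\qquad\text{where}\quad u(e)=\max_{x\in\mathcal F}x(e),\quad l(e)=\min_{x\in\mathcal F}x(e). \tag{1.1}$$

The proof in [2] has three parts. Optimality of the output is shown by a nested case analysis that draws on [1]. Ten lemmas then show that the gain of the greedily chosen step never increases from one iteration to the next. A counting argument with three further cases gives (1.1).

A. Shioura and K. Tanaka [8] later proved that the greedy step points toward some optimal solution, and used this to design a different, polynomial-time algorithm. N. Minamikawa [7] showed that a more restrictive greedy rule follows a shortest route to a nearest optimal solution, while the original rule need not. He quotes the bound and the monotonicity of the gains from [2], and uses the latter in his proof. We know of no earlier proof of (1.1) for the original rule other than that of [2].

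In this paper the first two parts of the analysis are deduced from a single lemma (Lemma 4.2). For each $\lambda>0$ we replace the slopes of the objective function by their signs, discarding those of absolute value less than $\lambda$. The lemma says that the current point already minimizes the resulting function unless a gain of at least $\lambda$ is available. Integration over $\lambda$ gives optimality, and one well-chosen value of $\lambda$ gives monotonicity. The exchange axiom is invoked only twice, both times in that lemma, and we never need to ask whether two steps lie in the same coordinate.

Several ingredients have earlier sources. The plan of proving monotonicity and then charging each iteration to a unit interval is that of [2]. Splitting a separable convex problem into a family of threshold problems is familiar in submodular optimization (see [5] and [3, Chapter 8]). Our threshold functions are essentially distances to nested boxes, and the points of a jump system nearest to boxes were studied by L. Lovász [6]. Lemma 4.2 is a local optimality criterion for such a distance, proved by the usual choice of a nearest better point. Our contribution is to show that this easy special case implies the whole theorem. None of the cited results is used in the proofs.

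## 2. Definitions

Throughout, $E$ is a nonempty finite set, $\chi_e\in\mathbf Z^E$ is the unit vector of $e\in E$, and $\|\cdot\|$ is the $\ell_1$-norm. The vectors $\pm\chi_e$ are called *steps*. For $x,y\in\mathbf Z^E$ put

$$\mathrm{St}(x,y)=\{s\mid s\text{ is a step},\ \|x+s-y\|=\|x-y\|-1\}.$$

A *path* is a finite sequence of points of $\mathbf Z^E$ in which consecutive points differ by a step. A pair $(E,\mathcal F)$ with $\emptyset\ne\mathcal F\subseteq\mathbf Z^E$ is a *jump system* if it has the following property.

**(2-SA)** If $x,y\in\mathcal F$ and $s\in\mathrm{St}(x,y)$, then $x+s\in\mathcal F$, or $x+s+t\in\mathcal F$ for some $t\in\mathrm{St}(x+s,y)$.

We fix a jump system with $\mathcal F$ finite, and a function

$$w(x)=\sum_{e\in E}w_e(x(e))$$

with every $w_e:\mathbf R\to\mathbf R$ convex. The *increment* of a step $s$ taken at a point $z$ is $w(z+s)-w(z)$. Since $w_e(a+1)-w_e(a)$ is nondecreasing in $a$, we have

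$$w(x+s)-w(x)\le w(y)-w(y-s)\qquad(x,y\in\mathbf Z^E,\ s\in\mathrm{St}(x,y)). \tag{2.1}$$

## 3. The Greedy Algorithm

The problem is

$$\mathbf P:\quad\text{Minimize } w(x)\quad\text{subject to } x\in\mathcal F.$$

A *move* from $x\in\mathcal F$ is a path of one of the following forms:

1. $(x,\ x+s)$, where $x+s\in\mathcal F$ and $w(x+s)<w(x)$;
2. $(x,\ x+s,\ x+s+t)$, where $x+s\notin\mathcal F$, $x+s+t\in\mathcal F$ and $w(x+s+t)<w(x)$.

In both cases the *gain* of the move is $w(x)-w(x+s)$. Thus the gain depends on the first step alone.

**The greedy algorithm** ([2])

**Step 0:** Let $x$ be any point $x^0\in\mathcal F$.

**Step 1:** If there is no move from $x$, output $x$ and stop.

**Step 2:** Choose a move from $x$ of maximum gain, replace $x$ by its last point, and return to Step 1.

**Remark 3.1:** In [2] a tie between moves of the two forms is resolved in favor of the first. We allow any choice, so every run of the algorithm of [2] is covered. □

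The algorithm stops, because $\mathcal F$ is finite and each move lowers $w$. Fix a run, and let $x^0,x^1,\dots,x^n$ be the successive values of $x$. For $0\le k<n$, *move $k$* is the move from $x^k$ to $x^{k+1}$, and $g_k$ is its gain.

## 4. Validity of the Algorithm

**Theorem 4.1:** *From every non-optimal point of $\mathcal F$ there is a move of positive gain. Consequently, $x^n$ is an optimal solution of $\mathbf P$, and $g_k>0$ for $0\le k<n$.*

For $\lambda>0$ and $a\in\mathbf R$ put

$$\sigma_\lambda(a)=\begin{cases}1&\text{if } a\ge\lambda,\\ 0&\text{if } |a|<\lambda,\\ -1&\text{if } a\le-\lambda.\end{cases}$$

Define the *threshold function* $w^\lambda(x)=\sum_{e\in E}w_e^\lambda(x(e))$ on $\mathbf Z^E$ by

$$w^\lambda_e(0)=0,\qquad w^\lambda_e(a+1)-w^\lambda_e(a)=\sigma_\lambda\big(w_e(a+1)-w_e(a)\big)\quad(a\in\mathbf Z).$$

Since $\sigma_\lambda$ is odd, every $z\in\mathbf Z^E$ and every step $s$ satisfy

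$$w^\lambda(z+s)-w^\lambda(z)=\sigma_\lambda\big(w(z+s)-w(z)\big). \tag{4.1}$$

Moreover, $\int_0^\infty\sigma_\lambda(a)\,d\lambda=a$. Integrating (4.1) and summing along a path from $x$ to $y$, we obtain

$$w(y)-w(x)=\int_0^\infty\{w^\lambda(y)-w^\lambda(x)\}\,d\lambda\qquad(x,y\in\mathbf Z^E). \tag{4.2}$$

**Lemma 4.2:** *Let $\lambda>0$. If $x\in\mathcal F$ does not minimize $w^\lambda$ over $\mathcal F$, then there is a move from $x$ of gain at least $\lambda$.*

**Proof:** Choose $y\in\mathcal F$ with $w^\lambda(y)<w^\lambda(x)$ and, subject to this, with $\|y-x\|$ minimum. Then

$$w(y)-w(y-t)<\lambda\qquad\text{for all } t\in\mathrm{St}(x,y). \tag{4.3}$$

Indeed, if this failed for some $t$, then $w^\lambda(y-t)=w^\lambda(y)-1$ by (4.1). Applying (2-SA) to $y$, $x$ and $-t\in\mathrm{St}(y,x)$, we would find $y'\in\mathcal F$ at most one step from $y-t$, with $\|y'-x\|<\|y-x\|$. A step raises $w^\lambda$ by at most $1$, so $w^\lambda(y')\le w^\lambda(y)$, contrary to the choice of $y$.

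Now follow a shortest path from $x$ to $y$. Some step of it, say from $z$ to $z+s$, lowers $w^\lambda$. This $s$ belongs to both $\mathrm{St}(x,y)$ and $\mathrm{St}(x,z+s)$, so (2.1) and (4.1) give

$$w(x+s)-w(x)\le w(z+s)-w(z)\le-\lambda. \tag{4.4}$$

If $x+s\in\mathcal F$, then $(x,x+s)$ is the required move. Otherwise (2-SA) gives $t\in\mathrm{St}(x+s,y)\subseteq\mathrm{St}(x,y)$ with $x+s+t\in\mathcal F$. By (2.1) and (4.3),

$$w(x+s+t)-w(x+s)\le w(y)-w(y-t)<\lambda. \tag{4.5}$$

Adding (4.4) and (4.5) gives $w(x+s+t)<w(x)$, so $(x,x+s,x+s+t)$ is the required move. □

**Proof of Theorem 4.1:** Let $x,y\in\mathcal F$ and $w(y)<w(x)$. By (4.2), $w^\lambda(y)<w^\lambda(x)$ for some $\lambda>0$, and Lemma 4.2 gives a move from $x$ of positive gain. The remaining assertions follow because there is no move from $x^n$, while $x^0,\dots,x^{n-1}$ are not optimal. □

## 5. Properties of the Gains

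The next theorem is Theorem 5.1 of [2], whose proof is the longest part of that paper.

**Theorem 5.1:** $g_0\ge g_1\ge\dots\ge g_{n-1}$.

We first record the effect of a single move.

**Lemma 5.2:** *Every step of move $k$ has increment less than $g_k$. Hence $w^\lambda(x^{k+1})\le w^\lambda(x^k)$ for all $\lambda\ge g_k$, with strict inequality for $\lambda=g_k$.*

**Proof:** The first step has increment $-g_k<0<g_k$. A second step, if present, has increment less than $g_k$ because the whole move lowers $w$. By (4.1), neither step raises $w^\lambda$ when $\lambda\ge g_k$, and the first step lowers it when $\lambda=g_k$. □

**Proof of Theorem 5.1:** Suppose that $g_{k+1}>g_k$, and put $\lambda=g_{k+1}$. Lemma 5.2, applied to moves $k+1$ and $k$, gives

$$w^\lambda(x^{k+2})<w^\lambda(x^{k+1})\le w^\lambda(x^k).$$

By Lemma 4.2 there is a move from $x^k$ of gain at least $\lambda>g_k$. This contradicts the choice made in Step 2. □

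## 6. The Main Result

**Theorem 6.1** ([2, Theorems 4.1 and 6.1]): *For any finite jump system $(E,\mathcal F)$, any separable convex function $w$ and any $x^0\in\mathcal F$, the greedy algorithm reaches an optimal solution of $\mathbf P$ after at most*

$$\sum_{e\in E}\{u(e)-l(e)\}$$

*executions of Step 2.*

A *wall* is a hyperplane $\{z\in\mathbf R^E\mid z(e)=a+\tfrac12\}$ with $e\in E$ and $a\in\mathbf Z$. Each step of a path crosses exactly one wall. By separability, a step across the wall given by $e$ and $a$ has increment $w_e(a+1)-w_e(a)$ in one direction, and the negative of this in the other.

Join the $n$ moves into one path from $x^0$ to $x^n$, and let $H_k$ be the wall crossed by the first step of move $k$.

**Lemma 6.2:** *After the first step of move $k$, the path never crosses $H_k$ again.*

**Proof:** That step has increment $-g_k$. The next crossing of $H_k$ would be in the opposite direction, so its increment would be $g_k$. But it would belong to a move $j\ge k$, and by Lemma 5.2 and Theorem 5.1 every step of that move has increment less than $g_j\le g_k$. □

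**Proof of Theorem 6.1:** The output is optimal by Theorem 4.1. By Lemma 6.2 the walls $H_0,\dots,H_{n-1}$ are distinct, and $H_k$ separates the feasible points $x^k$ and $x^n$. The wall given by $e$ and $a$ separates two feasible points only if $l(e)\le a<u(e)$. There are $\sum_{e\in E}\{u(e)-l(e)\}$ such walls, and the bound follows. □

The same argument recovers the theorem of Shioura and Tanaka mentioned in the introduction.

**Corollary 6.3** ([8, Theorem 4.2]): *Let $(E,\mathcal F)$ be a finite jump system, and let $s$ be the first step of a move of maximum gain from $x\in\mathcal F$. Then $s\in\mathrm{St}(x,x^*)$ for some optimal solution $x^*$ of $\mathbf P$.*

**Proof:** Run the algorithm from $x^0=x$, beginning with this move. By Lemma 6.2 the wall $H_0$ separates $x$ from the optimal solution $x^n$. □
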